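\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator*{\Exp}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal Lower Bound on the Maximum of Random Walks \\ with $k$-wise Independent Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest possible expected maximum of $d$ random walks of
length $n$ whose $nd$ steps are only $k$-wise independent. For large $k$ and
$d$ with $\ln d = o(n)$, it is $(1+o(1))\sqrt{n \min\{k, 2\ln d\}}$. Thus the
lower bound of Orabona and P\'al keeps its leading constant under
$(2\ln d)$-wise independence, and the factor $2$ cannot be reduced. Our bounds
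are non-asymptotic, and they agree to within $o(\sqrt n)$ as $n$, $d$ and $k$
grow at arbitrary rates. We prove the same for Gaussian variables with $k$
matching moments. For the unpredictable losses used in learning with expert
advice, the required independence drops to order $\ln d/\ln n$.
\end{abstract}

\section{Introduction}

Let $(Y_{t,i})$ be an $n \times d$ array of random signs, and let
$Z_i = \sum_{t=1}^n Y_{t,i}$ be the walk in column $i$. If the signs within each
column are independent and uniform then, however the columns depend on each
other (see Appendix~\ref{section:upper}),
\begin{equation}
\label{equation:classical}
\Exp\left[\max_{1 \le i \le d} Z_i\right] \le \sqrt{2n\ln d} \; .
\end{equation}
When all $nd$ signs are independent, \citet{OP15} proved a non-asymptotic lower
bound with the same leading term. They did likewise for independent Gaussians,
and deduced a lower bound on the regret of learning with expert advice. By
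\eqref{equation:classical}, the leading term of their conclusion cannot be
improved. We determine how far their hypothesis can be weakened.

The array is \emph{$k$-wise independent} if every set of at most $k$ entries is
independent and uniform. Let $L(n,d,k)$ be the minimum of $\Exp[\max_i Z_i]$ over
all such arrays. In section~\ref{section:walks}, we prove that
\begin{equation}
\label{equation:main}
L(n,d,k) = (1+o(1)) \sqrt{n \min\{k,\, 2\ln d\}}
\qquad \text{as $k, d \to \infty$ with $\ln d = o(n)$} \; .
\end{equation}
This is a special case of Theorem~\ref{theorem:main}, which holds for all
$n \ge 1$ and $d,k \ge 2$, including $d$ exponential in $n$.

The continuous analog of $k$-wise independence is that all mixed moments of
degree at most $k$ agree with those of independent $N(0,1)$ variables. In
section~\ref{section:gaussians}, we show that this forces
$\Exp[\max_i X_i] \ge \sqrt{\min\{k, 2\ln d\}} - o(1)$. We also construct an
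\emph{infinite} sequence with these moments, in which every $X_i$ is exactly
$N(0,1)$ and yet
\begin{equation}
\label{equation:bounded}
\Exp\left[\sup_{i \ge 1} |X_i|\right] \le \sqrt{k} + o(1) \qquad \text{as $k \to \infty$} \; .
\end{equation}

The closest earlier results concern a single walk. A $k$-wise independent walk
must reach height $\Omega(\sqrt{nk})$ with positive probability \citep{Tie90},
and it can be confined to height $O(\sqrt{nk})$ \citep{BHLV19}; see
\citet{BS15} and \citet{DILV24} for its tail probabilities. Independent copies
of a confined walk already give $L(n,d,k) = O(\sqrt{nk})$. For large $d$,
however, independent columns miss the constant in \eqref{equation:main} by a
factor of at least $\sqrt2$, as we explain at the end of
section~\ref{section:walks}. \citet{BGP12} ask in general how much independence
a given function needs, and find a logarithmic threshold, up to constants, for
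the Tribes function. We borrow from them the idea of doubling the independence
through randomness shared by all columns. \citet{Kon23} compares maxima of
pairwise independent and of independent variables, but two independent walks
already involve $2n$ steps. \citet{Cha26} studies the constants under full
independence, and \citet{BKR06} and \citet{Nar18} study the trajectory of one
walk under limited independence. To our knowledge, neither inequality in
\eqref{equation:main} was known with the right constant.

In section~\ref{section:experts}, we turn to learning with expert advice. There
each row must also be unpredictable from the earlier rows, and we show that this
reduces the required independence by a factor of order $\ln n$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Maximum of Gaussians with Matching Moments}
\label{section:gaussians}

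Let $\mu$ be a distribution on $\R$ with mean zero, variance one and finite
moments. We say that $X_1, X_2, \dots$ \emph{match $k$ moments of $\mu$} if they
take values in the support of $\mu$, and every monomial in them of total degree
at most $k$ is integrable and has the same expectation as for independent
variables with law $\mu$. The main lemmas are stated for general $\mu$, so that
we can reuse them for random walks.

We first bound how large a polynomial can be at a point. Let $\phi$ be the
density of $N(0,1)$. Lemmas~\ref{lemma:size-gaussian}
and~\ref{lemma:tail-gaussian} are versions of classical inequalities for
weighted polynomials \citep{MS84, LL01}; we give proofs that extend to the
binomial distribution. We use Chebyshev's growth bound: if a polynomial $Q$ of
degree at most $m$ satisfies $|Q| \le 1$ on $[-\tau,\tau]$, then
$|Q(y)| \le (2|y|/\tau)^m$ for real $|y| \ge \tau$.

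\begin{lemma}[Size of a Polynomial, Gaussian Case]
\label{lemma:size-gaussian}
Let $m \ge 1$, and let $q$ be a polynomial of degree at most $m$ with
$\int |q|\phi = 1$. Then $|q(x)|\phi(x) \le \frac32\sqrt{m}$ for all $x \in \R$.
\end{lemma}
\begin{proof}
The function $F(\theta) = \int q(x)\phi(x)e^{\ii\theta x}dx$ satisfies $|F| \le 1$
and equals $e^{-\theta^2/2}Q(\theta)$ for a polynomial $Q$ of degree at most $m$.
Hence $|Q| \le e^{m/2}$ on $[-\sqrt m, \sqrt m]$. For $|\theta| = s\sqrt m$ with
$s \ge 1$, the growth bound gives
\begin{equation}
\label{equation:kappa}
|F(\theta)| \le \kappa(s)^m \qquad \text{where} \qquad \kappa(s) = 2\sqrt{e}\, s\, e^{-s^2/4} \; .
\end{equation}
Since $\kappa \le 1$ on $[4,\infty)$, we get
$\int |F| \le 2\sqrt m \left(4 + \int_4^\infty \kappa\right) \le 9\sqrt m$. By
Fourier inversion, $|q|\phi \le 9\sqrt m/(2\pi)$.
\end{proof}

The lower bound needs two properties of $\mu$.
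\begin{itemize}
\item[(A)] The orthonormal polynomials $P_0, \dots, P_N$ of $\mu$ satisfy
$xP_j = b_{j+1}P_{j+1} + b_jP_{j-1}$ for $j < N$, where $b_0 = 0$ and, for
$1 \le j \le N$,
$$
\sqrt{j/2} \le b_j \le \sqrt j \qquad \text{and} \qquad 0 \le b_j^2 - b_{j-1}^2 \le 1 \; .
$$
\item[(B)] There is an increasing convex function $I$ on $[0,v]$, with $I(0)=0$
and $I(x) \ge x^2/2$, such that
$$
|q(x)| \le 5\sqrt m\, e^{I(x)} \int |q|\,d\mu
$$
for all $m \ge 1$, all $q$ of degree at most $m$, and all $x \in [0,v]$ in the
support of $\mu$.
\end{itemize}
The next lemma gives a substitute for exponential tilting that has low degree.
Similar test polynomials appear in the linear programming bound for codes
\citep{MRRW77, NS09}.

\begin{lemma}[Localized Polynomial]
\label{lemma:localized}
Assume (A) and let $1 \le j \le N$. There is a real polynomial $p$ of degree less
than $j$ such that
$$
\int p^2 d\mu = 1 \qquad \text{and} \qquad \int (x - 2b_j)^2 p(x)^2 d\mu(x) \le C j^{-1/3} \; .
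$$
\end{lemma}
\begin{proof}
Let $h = \lceil j^{1/3} \rceil \le j$. Put
$c_l = \sin^2\left(\pi\frac{j-l}{h+1}\right)$ for $j-h \le l \le j-1$, and
$c_l = 0$ for all other integers $l$. Since $\sum_l c_l = (h+1)/2$, the
Cauchy--Schwarz inequality gives $\sum_l c_l^2 \ge (h+2)/4$. Let
$\tilde p = \sum_l c_lP_l$. The coefficient of $P_l$ in $(x-2b_j)\tilde p$ is
$$
b_j(c_{l-1} - 2c_l + c_{l+1}) + (b_l - b_j)c_{l-1} + (b_{l+1} - b_j)c_{l+1} \; ,
$$
where terms with a zero factor $c_{l \pm 1}$ are omitted. It is nonzero for at
most $h+2$ values of $l$. The function $\sin^2(\pi y)\one_{[0,1]}(y)$ has a
$2\pi^2$-Lipschitz derivative, so the second difference is at most $2\pi^2/h^2$
in absolute value. Also, $0 \le b_j - b_l \le h/b_j$ for $j-h \le l \le j$. Each
coefficient is therefore at most
$2\pi^2\sqrt j/h^2 + 2h\sqrt{2/j} \le Cj^{-1/6}$ in absolute value. Normalizing
$\tilde p$ gives $p$.
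\end{proof}

We apply the second moment method to a truncation of $p^2$. The truncation
bounds the diagonal terms pointwise, and the off-diagonal terms involve only
moments of degree less than $4j$.

\begin{lemma}[Lower Bound from Matching Moments]
\label{lemma:lower}
Let $k \ge 2$, $N = \lfloor k/4 \rfloor$ and $v \ge 1$. Assume (A), (B),
$v^2 \le 4b_N^2 + 3$ and $I(v) \le \ln d$. If $X_1, \dots, X_d$ match $k$
moments of $\mu$, then
$$
\Exp\left[\max_{1 \le i \le d} X_i\right] \ge v - Cv^{-1/3} \; .
$$
\end{lemma}
\begin{proof}
Let $M = \max_i X_i$. Since $\Exp[M] \ge 0$, we may assume that $v$ exceeds a
large absolute constant. Put $\delta = v^{-1/3}$ and $u = v - \delta$. Then
$u \le 2b_N$ and, by convexity,
\begin{equation}
\label{equation:slack}
I(u) \le \left(1 - \frac{\delta}{v}\right) I(v) \le \ln d - \frac{v^{2/3}}{2} \; .
\end{equation}

Fix $s \in [\delta, u/4]$. Let $j \le N$ be the largest index with
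$2b_j \le u-s$, and let $a = 2b_j$. Then $1 \le j < N$ and $2b_{j+1} > u-s$. By
(A),
$$
2b_{j+1} - 2b_j \le \frac{2}{b_{j+1}} \le \frac{16}{3u} \le s \; .
$$
Consequently, $[a-s, a+s] \subseteq [u-3s, u]$ and $u^2/16 \le j \le v^2/2$. Take
$p$ from Lemma~\ref{lemma:localized} and define
$$
f(x) = p(x)^2\, \one\{|x-a| \le s\} \; , \qquad W = \frac1d \sum_{i=1}^d f(X_i) \; .
$$
Since $f(x) \ge p(x)^2 - p(x)^2(x-a)^2/s^2$, and the right hand side has degree
at most $k$, we have $\Exp[W] \ge 1 - C\delta^2/s^2$. For $i \ne i'$,
$$
\Exp[f(X_i)f(X_{i'})] \le \Exp\left[p(X_i)^2p(X_{i'})^2\right] = 1 \; ,
$$
because the degree is less than $4j \le k$. By (B) with $q = p^2$, we have
$f \le 5ve^{I(u)}$ on the support of $\mu$, so $\Exp[f(X_i)^2] \le 5ve^{I(u)}$.
With \eqref{equation:slack}, this gives
$\Exp[W^2] \le 1 + 5v\exp(-v^{2/3}/2)$. If $M < u-3s$ then $W=0$. Hence
\begin{equation}
\label{equation:lower-tail}
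\Pr[M < u - 3s] \le \Exp\left[(1-W)^2\right] \le \frac{C\delta^2}{s^2} + 5v\exp\left(-\frac{v^{2/3}}{2}\right) \; .
\end{equation}

We use \eqref{equation:lower-tail} with $s = y/4$ for $y \in [4\delta, u]$, and
obtain
$$
\Exp[\max\{M,0\}] \ge u - \int_0^u \Pr[M < u-y]\,dy
\ge u - 4\delta - C\delta - 5v^2\exp\left(-\frac{v^{2/3}}{2}\right) \ge v - C\delta \; .
$$
Finally, $M$ is at least the average of the $X_i$, which has mean zero and
variance $1/d$. Therefore,
$\Exp[\max\{-M,0\}] \le d^{-1/2} \le e^{-v^2/4} \le C\delta$.
\end{proof}

\begin{theorem}[Lower Bound on Maximum with Gaussian Moments]
\label{theorem:gaussian-lower}
Let $d,k \ge 2$ and $v = \sqrt{\min\{k, 2\ln d\}}$. If $X_1, \dots, X_d$ match
$k$ moments of $N(0,1)$, then
$$
\Exp\left[\max_{1 \le i \le d} X_i\right] \ge v - Cv^{-1/3} \; .
$$
\end{theorem}
\begin{proof}
The Hermite polynomials satisfy (A) with $b_j = \sqrt j$, and
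Lemma~\ref{lemma:size-gaussian} gives (B) with $I(x) = x^2/2$. Since
$4b_N^2 + 3 \ge k$, Lemma~\ref{lemma:lower} applies.
\end{proof}

For $k \ge 2\ln d$, independent Gaussians show that the theorem is tight. For
smaller $k$, we will write $N(0,1)$ as a mixture of compactly supported
distributions that all share its first $k/2$ moments. The first step is to show
that, for $q$ of degree $k/2$, almost all the mass of $|q|\phi$ lies within
roughly $\sqrt k$ of the origin.

\begin{lemma}[Powers of a Three-Term Recurrence]
\label{lemma:powers}
Let $m \ge 1$ and $r = \lfloor m^{2/3} \rfloor$. Let $\nu$ be a measure with
orthonormal polynomials $Q_0, \dots, Q_{m+r}$ such that
$xQ_j = \beta_{j+1}Q_{j+1} + \beta_jQ_{j-1}$ for $j < m+r$, where $\beta_0 = 0$ and
$$
0 \le 2\beta_j \le B\max\{1, j/m\} \qquad \text{for $1 \le j \le m+r$} \; .
$$
Then $\|x^rq\|_{L^2(\nu)} \le 4B^r\|q\|_{L^2(\nu)}$ for every $q$ of degree at
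most $m$.
\end{lemma}
\begin{proof}
Write multiplication by $x$ as $J_{+1} + J_{-1}$, where
$J_{+1}Q_j = \beta_{j+1}Q_{j+1}$ and $J_{-1}Q_j = \beta_jQ_{j-1}$. Then $x^rq$ is
the sum of $J_{\epsilon_r} \cdots J_{\epsilon_1}q$ over
$\epsilon \in \{\pm1\}^r$. Let $S_t = \epsilon_1 + \dots + \epsilon_t$ and
$S^* = \max_{0 \le t \le r} S_t$. After $t$ steps the degree is at most $m+S_t$.
So each step is a weighted shift that uses only the $\beta_j$ with
$j \le m+S^*$, and it multiplies the norm by at most $\frac B2 e^{S^*/m}$. For
uniformly random $\epsilon$, the reflection principle gives
$\Pr[S^* \ge y] \le 2\Pr[S_r \ge y]$ for all $y$. Therefore,
\[
\|x^rq\| \le B^r \Exp\left[e^{rS^*/m}\right]\|q\|
\le 2B^r \Exp\left[e^{rS_r/m}\right]\|q\|
\le 2B^r e^{r^3/(2m^2)}\|q\| \le 4B^r\|q\| \; . \qedhere
\]
\end{proof}

\begin{lemma}[Tail of a Polynomial, Gaussian Case]
\label{lemma:tail-gaussian}
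Let $\mu = N(0,1)$, $m \ge 6$, $r = \lfloor m^{2/3} \rfloor$ and
$R = \sqrt{2m}$. For every $q$ of degree at most $m$ and every $a \ge R$,
\begin{equation}
\label{equation:tail}
\int_{|x|>a} |q|\,d\mu \le C\sqrt m \left(\frac Ra\right)^{r-1} \int |q|\,d\mu \; .
\end{equation}
\end{lemma}
\begin{proof}
Let $g = q\phi$ and assume $\int |g| = 1$. By Lemma~\ref{lemma:size-gaussian},
$\int g^2 \le \frac32\sqrt m$. The measure $\phi(x)^2dx$ has recurrence
coefficients $\beta_j = \sqrt{j/2}$, so Lemma~\ref{lemma:powers} applies with
$B=R$. By the Cauchy--Schwarz inequality,
$$
\left(\int_{|x|>a}|g|\right)^2 \le \int_{|x|>a} x^{-2r}dx \cdot \int x^{2r}g^2
\le Ca^{1-2r}R^{2r}\sqrt m = CR\sqrt m\left(\frac Ra\right)^{2r-1} \; .
$$
The claim follows since $R \le \sqrt{2m}$ and $R/a \le 1$.
\end{proof}

The second step is to remove each outer shell of $\mu$, and to restore its
contribution to the moments by a small change of the density in the center.

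\begin{lemma}[Decomposition into Bounded Distributions]
\label{lemma:decomposition}
Let $m \ge 6$, $r = \lfloor m^{2/3} \rfloor$ and $0 < R \le \sqrt{2m}$. Suppose
that $\mu$ satisfies \eqref{equation:tail} for all $q$ of degree at most $m$ and
all $a \ge R$. Then $\mu = \sum_{l \ge 0}\pi_l\mu_l$, where the $\pi_l$ are
positive and sum to one, each $\mu_l$ is a distribution on an interval
$[-a_l,a_l]$ with the same first $m$ moments as $\mu$, and
$$
\sum_{l \ge 0}\pi_la_l \le R + Cm^{-1/6}\ln m \; .
$$
\end{lemma}
\begin{proof}
Let $K \ge 1$ be the factor $C\sqrt m$ in \eqref{equation:tail}, and put
$a_l = R\,(8K4^l)^{1/(r-1)}$. Let $A_0 = [-a_0,a_0]$, and let
$A_l = \{x : a_{l-1} < |x| \le a_l\}$ for $l \ge 1$. Below, $q$ is any real
polynomial of degree at most $m$. By \eqref{equation:tail}, the set
$\{|x| > a_l\}$ carries at most a fraction $4^{-l}/8$ of $\int |q|\,d\mu$. In
particular, $A_0$ carries at least $7/8$ of it, and
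$$
\left|\int_{A_l} q\,d\mu\right| \le 4^{-l}\int_{A_0}|q|\,d\mu \qquad \text{for $l \ge 1$} \; .
$$
Thus $q \mapsto \int_{A_l}q\,d\mu$ is a well-defined functional of norm at most
$4^{-l}$ on a subspace of $L^1(A_0,\mu)$. By the Hahn--Banach theorem, there is a
function $h_l$ with
$$
|h_l| \le 4^{-l}\one_{A_0} \qquad \text{and} \qquad \int qh_l\,d\mu = \int_{A_l}q\,d\mu \quad \text{for all $q$} \; .
$$
Let $\pi_0 = 1/3$ and $\pi_l = 2 \cdot 4^{-l}$ for $l \ge 1$, and define
$$
f_0 = \one_{A_0} + \sum_{l \ge 1}h_l \; , \qquad
f_l = f_0 + \frac{\one_{A_l} - h_l}{\pi_l} \quad \text{for $l \ge 1$} \; .
$$
On $A_0$ we have $f_0 \ge 2/3$ and $|h_l|/\pi_l \le 1/2$. So every $f_l$ is
non-negative, and it vanishes outside $A_0 \cup A_l$. By the choice of the
$h_l$, we have $\int qf_l\,d\mu = \int q\,d\mu$ for every $l \ge 0$. Moreover,
$$
\sum_{l \ge 0}\pi_lf_l = f_0 + \sum_{l \ge 1}(\one_{A_l} - h_l) = 1 \; .
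$$
We take $d\mu_l = f_l\,d\mu$. Since $r \ge 3$, Jensen's inequality gives
$$
\sum_{l \ge 0}\pi_la_l \le a_0\left(\sum_{l \ge 0}\pi_l2^l\right)^{2/(r-1)}
= a_0\left(\frac73\right)^{2/(r-1)} \le R\,(48K)^{1/(r-1)}
\le R\left(1 + \frac{C\ln m}{m^{2/3}}\right) \; .
$$
Using $R \le \sqrt{2m}$ finishes the proof.
\end{proof}

\begin{theorem}[Gaussians with Bounded Supremum]
\label{theorem:gaussian-example}
For every $k \ge 2$, there is an infinite exchangeable sequence
$X_1, X_2, \dots$ of $N(0,1)$ variables that matches $k$ moments of $N(0,1)$ and
satisfies
$$
\Exp\left[\sup_{i \ge 1}|X_i|\right] \le \sqrt k + Ck^{-1/6}\ln k \; .
$$
\end{theorem}
\begin{proof}
By enlarging $C$, we may assume $k \ge 12$. Let $m = \lfloor k/2 \rfloor$, and
decompose $\mu = N(0,1)$ by Lemmas~\ref{lemma:tail-gaussian}
and~\ref{lemma:decomposition}. Draw one index $\Lambda$ with
$\Pr[\Lambda = l] = \pi_l$. Given $\Lambda$, draw all the $X_i$ independently
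from $\mu_\Lambda$. Each $X_i$ has law $\mu$, and $\sup_i |X_i| \le a_\Lambda$
almost surely. This proves the bound, since $\sqrt{2m} \le \sqrt k$.

In a monomial $\prod_i X_i^{e_i}$ of degree at most $k \le 2m+1$, at most one
exponent exceeds $m$. By symmetry, suppose that $e_i \le m$ for $i \ge 2$. Then
\[
\Exp\left[\prod_i X_i^{e_i}\right]
= \sum_{l \ge 0}\pi_l\int x^{e_1}d\mu_l \cdot \prod_{i \ge 2}\int x^{e_i}d\mu
= \prod_{i \ge 1}\int x^{e_i}d\mu \; . \qedhere
\]
\end{proof}

\section{Maximum of Random Walks with $k$-wise Independent Steps}
\label{section:walks}

Let $Z$ be a sum of $n$ independent uniform signs. In this section $\mu$ is the
law of $Z/\sqrt n$, and $w(x) = \mu(\{x\})$. Let $D(\cdot\|\cdot)$ be the binary
Kullback--Leibler divergence. Following \citet{OP15}, put
$\psi(y) = D(\frac12+y\,\|\,\frac12)/(2y^2)$, which increases continuously from
$1$ to $2\ln2$ on $[0,\frac12]$. The role of $x^2/2$ is now played by the
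increasing convex function
$$
I(x) = nD\left(\frac12 + \frac{x}{2\sqrt n} \,\middle\|\, \frac12\right)
= \frac{x^2}{2}\,\psi\left(\frac{x}{2\sqrt n}\right) \qquad \text{for $0 \le x \le \sqrt n$} \; .
$$
The roles of $\sqrt{2\ln d}$ and $\sqrt k$ are played by
$$
\xi = \max\left\{x \in [0,\sqrt n] : I(x) \le \ln d\right\}
\qquad \text{and} \qquad
\rho = \begin{cases} \sqrt{k\left(1 - \frac{k}{4n}\right)} & \text{if $k \le 2n$} \; , \\ \sqrt n & \text{if $k \ge 2n$} \; . \end{cases}
$$
Note that
\begin{equation}
\label{equation:sizes}
\min\{n, \log_2 d\} \le \xi^2 \le 2\ln d \qquad \text{and} \qquad \min\{n, k/2\} \le \rho^2 \le k \; .
\end{equation}
We need binomial versions of Lemmas~\ref{lemma:size-gaussian}
and~\ref{lemma:tail-gaussian}. They must not lose any factor depending on $n$,
because $n$ can be arbitrarily large compared with $d$ and $k$.

\begin{lemma}[Size of a Polynomial, Binomial Case]
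\label{lemma:size-binomial}
Let $m \ge 1$, and let $q$ be a polynomial of degree at most $m$ with
$\int |q|\,d\mu = 1$. Then $|q(x)|w(x) \le 3\sqrt{m/n}$ for all $x$.
\end{lemma}
\begin{proof}
The claim is trivial for $m > n/2$. Assume $m \le n/2$ and let
$\tau = \sqrt{m/n}$. For $|\theta| < \pi/2$, define
$F(\theta) = \Exp[q(Z/\sqrt n)e^{\ii\theta Z}]$, so that $|F| \le 1$. This is a
linear combination of derivatives of $\cos^n\theta$ of order at most $m$. Hence
$F(\theta) = Q(\tan\theta)\cos^n\theta$ for a polynomial $Q$ of degree at most
$m$. On $[-\tau,\tau]$ we have $|Q| \le (1+\tau^2)^{n/2} \le e^{m/2}$. For
$|\theta| = s\tau$ with $s \ge 1$, the growth bound and
$\cos\theta \le e^{-\theta^2/2}$ give
$$
|F(\theta)| \le \left(\frac{2\sqrt e\,|\sin\theta|}{\tau}\right)^m\cos^{n-m}\theta
\le \left(2\sqrt e\,s\right)^me^{-n\theta^2/4} = \kappa(s)^m \; ,
$$
with $\kappa$ as in \eqref{equation:kappa}. As before,
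$\int_{-\pi/2}^{\pi/2}|F| \le 9\tau$. The values of $Z$ differ by even integers,
so Fourier inversion on $(-\pi/2,\pi/2)$ gives $|q|w \le 9\tau/\pi$.
\end{proof}

For the tail we use the orthogonal polynomials of the weight $w^2$. Up to an
affine change of variable, they are the Hahn polynomials on $\{0,\dots,n\}$ with
both parameters equal to $-n-1$, whose weight at $y$ is proportional to
$\binom ny^2$. By \citet[Section~9.5]{KLS10}, their orthonormal versions satisfy
$xQ_j = \beta_{j+1}Q_{j+1} + \beta_jQ_{j-1}$ for $j<n$, where in our scaling
\begin{equation}
\label{equation:hahn}
4\beta_j^2 = \frac{j(2n+2-j)}{n}\left(1 + \frac{1}{4(n+1-j)^2-1}\right) \qquad \text{for $1 \le j \le n$} \; .
\end{equation}

\begin{lemma}[Tail of a Polynomial, Binomial Case]
\label{lemma:tail-binomial}
Let $m \ge 6$, $r = \lfloor m^{2/3} \rfloor$, $n \ge m+2r$ and
$R = \sqrt{m(2n-m)/n}$. Then \eqref{equation:tail} holds for every $q$ of degree
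at most $m$ and every $a \ge R$.
\end{lemma}
\begin{proof}
Let $1 \le j \le m+r$. The product $j(2n+2-j)$ is increasing in this range, so
the first factor in \eqref{equation:hahn} is at most
$$
\frac{m(2n+2-m)}{n}\max\{1,j/m\} \le R^2\left(1+\frac2m\right)\max\{1,j/m\} \; .
$$
The second factor is at most $1+1/m$, because $n+1-j \ge r+1 \ge m^{2/3}$. So
Lemma~\ref{lemma:powers} applies to the weight $w^2$ with $B = Re^{2/m}$, and
$B^r \le e^2R^r$.

Let $g = qw$ and assume $\sum_x |g(x)| = 1$, where sums run over the support of
$\mu$. By Lemma~\ref{lemma:size-binomial}, $\sum_x g(x)^2 \le 3\sqrt{m/n}$. The
support has spacing $2/\sqrt n$ and $a \ge 1$, so comparison with an integral
gives $\sum_{|x|>a}x^{-2r} \le 3\sqrt n\,a^{1-2r}$. Therefore,
$$
\left(\sum_{|x|>a}|g(x)|\right)^2 \le \sum_{|x|>a}x^{-2r} \cdot \sum_x x^{2r}g(x)^2
\le Ca^{1-2r}R^{2r}\sqrt m \; .
$$
Since $R \le \sqrt{2m}$, we conclude as in Lemma~\ref{lemma:tail-gaussian}.
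\end{proof}

\begin{theorem}[Random Walks with Small Supremum]
\label{theorem:walk-example}
For all $n \ge 1$ and $k \ge 2$, there is a $k$-wise independent array with $n$
rows and infinitely many exchangeable columns, each uniformly distributed on
$\{\pm1\}^n$, such that
$$
\Exp\left[\sup_{i \ge 1}|Z_i|\right] \le \sqrt n\left(\rho + C\rho^{-1/3}\ln(2\rho)\right) \; .
$$
\end{theorem}
\begin{proof}
By enlarging $C$, we may assume $k \ge 12$. If $k \ge 2n$, independent signs
will do, since $|Z_i| \le n$. Otherwise, let $m = \lfloor k/2 \rfloor$,
$r = \lfloor m^{2/3} \rfloor$ and $R = \sqrt{m(2n-m)/n}$. Then $R \le \rho$ and
$m \le \rho^2 \le 2m+1$. If $n < m+2r$, then
$$
\sqrt n - R \le \frac{n-R^2}{\sqrt n} = \frac{(n-m)^2}{n^{3/2}} \le 4m^{-1/6} \; ,
$$
and independent signs will do again.

In the remaining case, Lemmas~\ref{lemma:tail-binomial}
and~\ref{lemma:decomposition} give $\mu = \sum_l\pi_l\mu_l$. Let $f_l$ be the
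density of $\mu_l$ with respect to $\mu$. Draw $\Lambda$ with
$\Pr[\Lambda = l] = \pi_l$. Given $\Lambda$, draw the columns independently,
giving $y \in \{\pm1\}^n$ probability
$2^{-n}f_\Lambda\left(\sum_t y_t/\sqrt n\right)$. Each column is uniform, because
$\sum_l\pi_lf_l = 1$. Also $\sup_i|Z_i| \le \sqrt n\,a_\Lambda$ almost surely,
which proves the bound.

It remains to show that every non-empty product of at most $k$ distinct entries
has mean zero. This is clear if all the entries lie in one column. Otherwise,
since $k \le 2m+1$, some column contributes a set $S$ of rows with
$1 \le |S| \le m$. The average of $\prod_{t \in S}y_t$ over all permutations of
the coordinates equals $q\left(\sum_t y_t/\sqrt n\right)$ for a polynomial $q$ of
degree at most $m$. Given $\Lambda$, the contribution of this column therefore
has mean $\int q\,d\mu_\Lambda = \int q\,d\mu = 0$. By conditional independence,
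the whole product has mean zero.
\end{proof}

We can now state the main result.

\begin{theorem}[Maximum of Random Walks with $k$-wise Independent Steps]
\label{theorem:main}
Let $n \ge 1$, $d,k \ge 2$ and $v = \min\{\xi,\rho\}$. Then
$$
v - Cv^{-1/3} \;\le\; \frac{L(n,d,k)}{\sqrt n} \;\le\; v + Cv^{-1/3}\ln(2v) \; .
$$
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{theorem:walk-example} if $v = \rho$,
and from Lemma~\ref{lemma:upper} applied to independent walks if $v = \xi$.

For the lower bound, we may assume $k \le 2n$, since lowering $k$ to $2n$ does
not change $\rho$. In a $k$-wise independent array, the variables
$X_i = Z_i/\sqrt n$ match $k$ moments of $\mu$. We verify the other hypotheses of
Lemma~\ref{lemma:lower}. By \eqref{equation:sizes}, $v \ge 1$, and by the
definition of $\xi$, $I(v) \le \ln d$. The orthonormal polynomials of $\mu$ are
the Krawtchouk polynomials, for which
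$$
b_j^2 = \frac{j(n+1-j)}{n} \qquad \text{and so} \qquad b_j^2 - b_{j-1}^2 = \frac{n+2-2j}{n} \; .
$$
Since $N = \lfloor k/4 \rfloor \le n/2$, property (A) holds. Furthermore,
$$
4b_N^2 \ge (k-3)\left(1-\frac{k}{4n}\right) \ge \rho^2 - 3 \ge v^2 - 3 \; .
$$
Finally, the standard estimate of binomial coefficients
\citep[Chapter~10, Lemma~7]{MS77} gives $w(x) \ge e^{-I(x)}/\sqrt{2n}$ for all
$x \ge 0$ in the support of $\mu$. With Lemma~\ref{lemma:size-binomial} and
$3\sqrt2 \le 5$, this proves (B).
\end{proof}

By \eqref{equation:sizes}, both error terms tend to zero as
$\min\{n,d,k\} \to \infty$. The two branches of the minimum meet at
$k = 2n\left(1-\sqrt{1-\xi^2/n}\right)$. Beyond this point, further independence
changes $L(n,d,k)$ by at most $C\sqrt n\,\xi^{-1/3}$.

\begin{corollary}[Threshold for the Optimal Constant]
Let $d \to \infty$ with $\ln d = o(n)$, and let $k \ge 2$ vary arbitrarily. Then
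$$
\frac{L(n,d,k)}{\sqrt{2n\ln d}} \to 1 \qquad \text{if and only if} \qquad \liminf \frac{k}{\ln d} \ge 2 \; .
$$
If also $k \to \infty$, then \eqref{equation:main} holds.
\end{corollary}
\begin{proof}
By \eqref{equation:sizes}, $\xi = o(\sqrt n)$. Hence $I(\xi) = \ln d$ eventually,
and $\xi^2 = (2+o(1))\ln d$. If $k \le 4\ln d$, then $\rho^2 = (1+o(1))k$. If
$k > 4\ln d$, then eventually $\rho \ge \xi$ by \eqref{equation:sizes}. In both
cases $v^2 = (1+o(1))\min\{k,2\ln d\}$, and Theorem~\ref{theorem:main} applies.
\end{proof}

The dependence between the columns in Theorem~\ref{theorem:walk-example} is
necessary. Let $k \to \infty$ with $k = o(n)$, and apply
Lemma~\ref{lemma:localized} with $j = \lfloor k/2 \rfloor$. Both integrals in
that lemma involve only the first $k$ moments. So every $k$-wise independent
walk takes a value $(2b_j + O(1))\sqrt n = (1+o(1))\sqrt{2nk}$ with positive
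probability. Sufficiently many independent copies of the walk will reach this
value, whereas the optimum is $(1+o(1))\sqrt{nk}$.

\section{Learning with Expert Advice}
\label{section:experts}

In each of $n$ rounds, an algorithm picks one of $d$ experts and then sees the
losses of all of them. Its regret is its total loss minus that of the best
expert; see \citet{CL06}. Let the loss of expert $i$ in round $t$ be
$(1-Y_{t,i})/2$. The best expert then loses $\frac n2 - \frac12\max_i Z_i$.

Theorem~\ref{theorem:main} controls this quantity, but not the regret, because an
algorithm may be able to predict a $k$-wise independent array. Call the array
\emph{unpredictable} if every $Y_{t,i}$ has conditional mean zero given rows
$1,\dots,t-1$. This is a special case of the balanced adversaries used by
\citet{KKW20}. On an unpredictable array, every algorithm has expected loss
$n/2$, so its expected regret is exactly $\frac12\Exp[\max_i Z_i]$. Also, every
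column is uniform on $\{\pm1\}^n$.

We ask how much regret such an array must force if it is $k$-wise independent.
Throughout this section, $N = \lfloor k/4 \rfloor$. We begin with an example,
which is an instance of the construction in \citet[Lemma~22]{BGP12}.

\begin{theorem}[Unpredictable Losses with Small Regret]
\label{theorem:experts-example}
For all $n \ge 1$ and $d,k \ge 2$, there is an unpredictable $k$-wise independent
array on which every algorithm has expected regret at most
$$
\sqrt{\frac n2\min\{\ln d,\; N\ln(2n) + \ln2\}} \; .
$$
\end{theorem}
\begin{proof}
There is a $(2N+1)$-wise independent distribution on $\{\pm1\}^n$ supported on at
most $2(2n)^N$ points \citep{ABI86}. Draw $c_1,\dots,c_d$ independently from it,
draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$, and let
$Y_{t,i} = \epsilon_tc_{i,t}$. The signs $\epsilon_t$ make the array
unpredictable and each column uniform. A product of at most $k \le 4N+3$ distinct
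entries that meets several columns has between $1$ and $2N+1$ entries in one of
them, so it has mean zero given $\epsilon$. Hence the array is $k$-wise
independent. Given $c_1,\dots,c_d$, there are at most $\min\{d, 2(2n)^N\}$
distinct columns, each uniform. The bound follows from
\eqref{equation:classical}.
\end{proof}

For the lower bound, unpredictability lets us use an exact change of measure in
place of the polynomial $p^2$. Limited independence is then needed only to show
that few pairs of columns are correlated.

\begin{theorem}[Lower Bound on Regret under Limited Independence]
\label{theorem:experts-lower}
Let $n,d \to \infty$ and $4 \le k \le n^{o(1)}$. Put $H = N\ln n$ and
$$
\lambda = \max\left\{\min\left\{\ln d, \tfrac12H\right\},\; \min\left\{\tfrac12\ln d, H\right\}\right\} \; .
$$
On every unpredictable $k$-wise independent array, every algorithm has expected
regret at least $(1-o(1))\sqrt{n\lambda/2}$.
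\end{theorem}
\begin{proof}
Fix $\eta \in (0,1)$. Let $a = \sqrt{2(1-\eta)\lambda}$ and $\theta = a/\sqrt n$.
Then $a \to \infty$ and $a = n^{o(1)}$. Write $X_i = Z_i/\sqrt n$, let $Y_i$ be
the $i$-th column, and define
$$
U_i = \prod_{t=1}^n(1+\theta Y_{t,i}) \; , \qquad
F_i = U_i\,\one\{|X_i - a| \le \sqrt a\} \; , \qquad
W = \frac1d\sum_{i=1}^dF_i \; .
$$
Under the measure with density $U_i$, the variable $X_i$ has mean $a$ and
variance at most one. By Chebyshev's inequality, $\Exp[W] \ge 1-1/a$. It suffices
to prove that
\begin{equation}
\label{equation:second-moment}
\Exp[W^2] \le 1+o(1) \; .
\end{equation}
Indeed, then $\Pr[W=0] \le \Exp[(1-W)^2] \to 0$, so $\max_i X_i \ge a-\sqrt a$
with probability tending to one. The negative part of $\max_i X_i$ has
expectation at most $\Exp|X_1| \le 1$. So the expected regret is at least
$(1-o(1))a\sqrt n/2$, and $\eta$ is arbitrary.

From $\ln(1+y) \le y - y^2/2 + y^3/3$ we get $\ln U_i \le aX_i - a^2/2 + o(1)$.
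Hence, eventually,
$$
F_i \le K \qquad \text{where} \qquad K = e^{(1-\eta/2)\lambda} \; .
$$
Call an ordered pair $(i,j)$ \emph{close} if $\langle Y_i,Y_j\rangle > n/a^3$.
For $y,y' \in \{\pm1\}$,
$$
(1+\theta y)(1+\theta y') = (1+\theta^2yy')\left(1+\frac{\theta(y+y')}{1+\theta^2}\right) \; .
$$
Substitute $y = Y_{t,i}$ and $y' = Y_{t,j}$, and multiply over $t$. The product
of the first factors is at most $\exp(\theta^2\langle Y_i,Y_j\rangle)$. The
product of the second factors is non-negative and, by unpredictability, has mean
one. So the pairs that are not close contribute at most $e^{1/a} = 1+o(1)$ to
$\Exp[W^2]$. For the close pairs we distinguish two cases.

\emph{Case 1: $\lambda \le H/2$.} For $i \ne j$, the $n$ products
$Y_{t,i}Y_{t,j}$ are $2N$-wise independent, so
$\Exp[\langle Y_i,Y_j\rangle^{2N}] \le (2Nn)^N$. By Markov's inequality, $(i,j)$
is close with probability at most $(2Na^6/n)^N = e^{-(1-o(1))H}$. Including the
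diagonal, the close pairs contribute at most $K/d + K^2e^{-(1-o(1))H}$. This tends
to zero, because $\lambda \le \ln d$ and $2\lambda \le H$.

\emph{Case 2: $\lambda > H/2$.} Now $\lambda = \min\{\frac12\ln d, H\}$. Let
$\Gamma$ be the maximum over $i$ of the fraction of indices $j$ for which $(i,j)$
is close. The close pairs contribute at most $K\Gamma W$ to $W^2$, so
$$
\Exp[W^2] \le e^{1/a} + K\sqrt{\Exp[\Gamma^2]}\sqrt{\Exp[W^2]} \; .
$$
Thus \eqref{equation:second-moment} follows if $K\sqrt{\Exp[\Gamma^2]} \to 0$.
Write $\chi_S(y) = \prod_{t \in S}y_t$, and expand
$(\sum_t y_t)^{2N} = \sum_{|S| \le 2N}\alpha_S\chi_S(y)$ on $\{\pm1\}^n$. By
Parseval's identity, $\sum_S\alpha_S^2 = \Exp[Z^{4N}] \le (4Nn)^{2N}$. Define
$$
T_S = \frac1d\sum_{j=1}^d\chi_S(Y_j) \qquad \text{and} \qquad V = \left(\sum_{1 \le |S| \le 2N}T_S^2\right)^{1/2} \; .
$$
By $4N$-wise independence, $\Exp[T_S^2] = 1/d$ for each term, so
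$\Exp[V^2] \le n^{2N}/d$. For every $i$, the Cauchy--Schwarz inequality gives
$$
\frac1d\sum_{j=1}^d\langle Y_i,Y_j\rangle^{2N} = \sum_{|S| \le 2N}\alpha_S\chi_S(Y_i)T_S \le (4Nn)^N(1+V) \; .
$$
Hence $\Gamma \le (4Na^6/n)^N(1+V)$, and
\[
K\sqrt{\Exp[\Gamma^2]} \le K(4Na^6)^N\left(n^{-N} + d^{-1/2}\right) \le 2e^{-\eta\lambda/2 + o(H)} \to 0 \; . \qedhere
\]
\end{proof}

In the range of Theorem~\ref{theorem:experts-lower}, the two theorems match
asymptotically when $\ln d \le H/2$ or $\ln d \ge 2H$. In between, they differ
by a factor of at most $\sqrt2$. In particular, the optimal regret
$(1-o(1))\sqrt{\frac n2\ln d}$ is forced once $N \ge 2\ln d/\ln n$, and it need
not be forced if $N \le (1-\eta)\ln d/\ln n$ for a fixed $\eta > 0$. Constant
independence is therefore enough for polynomially many experts. We do not know
the exact constant in this last threshold.

\appendix

\section{Upper Bound for Uniform Columns}
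\label{section:upper}

The following standard bound implies \eqref{equation:classical}. The function
$I$ and the number $\xi$ are defined in section~\ref{section:walks}.

\begin{lemma}[Maximum of Dependent Random Walks]
\label{lemma:upper}
Let $d \ge 2$. If every column of the array is uniform on $\{\pm1\}^n$, then
$$
\Exp\left[\max_{1 \le i \le d}Z_i\right] \le \xi\sqrt n \le \sqrt{2n\ln d} \; .
$$
\end{lemma}
\begin{proof}
The second inequality holds because $I(x) \ge x^2/2$. The first is trivial if
$\xi = \sqrt n$. Otherwise $I(\xi) = \ln d$. Choose $s>0$ with
$\tanh s = \xi/\sqrt n$, so that $I(\xi) = s\xi\sqrt n - n\ln\cosh s$. By
Jensen's inequality,
\[
\Exp\left[\max_{1 \le i \le d}Z_i\right]
\le \frac1s\ln\sum_{i=1}^d\Exp\left[e^{sZ_i}\right]
= \frac{\ln d + n\ln\cosh s}{s} = \xi\sqrt n \; . \qedhere
\]
\end{proof}

\end{document}
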